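# Maximum Weight b-Matching Finds Nearest Neighbors Under an Unknown Monotone Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the classifier that labels $n$ test points through a maximum weight b-matching with $n$ training points, when the test data has been moved by an unknown map. The map may be the gradient of any smooth, strongly convex function. In dimension $d\ge3$ we prove that, with high probability, every matched pair would lie within distance $O(((b+\log n)/n)^{1/d})$ if the map were undone. This holds for all $b$ and up to the boundary of the data. It is optimal up to a constant, even among methods that know the map. As a consequence, b-matching attains the minimax classification rates of the problem with no shift, including the fast rates under a margin condition. The case $b=1$ gives the exact order of the longest edge in a quadratic optimal matching.

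## 1 INTRODUCTION

The $k$-nearest neighbor rule (KNN) classifies at the best possible rate when training and test data share a distribution. If the test data is translated or rescaled, however, it need not even be consistent. This paper shows that replacing nearest neighbors with a b-matching removes a large nonparametric family of such distortions at no cost in the rate.

Huang and Jebara [16] proved that belief propagation solves bipartite maximum weight b-matching, and applied it to classification. Each test point takes the majority label of $b$ training points, and each training point votes exactly $b$ times. In their experiments this rule withstood shifts that defeated KNN. They suggested that it succeeds when the shift preserves the shape of the distribution, but gave no statistical guarantee.

We prove such a guarantee for squared Euclidean weights. Imagine an oracle that undoes the shift and then looks up nearest neighbors. We show that each neighbor chosen by b-matching, for each test point, is among the oracle's first $O(b+\log n)$ choices. The difficulty is that the degree constraints couple all the points. Small imbalances spread over the whole sample could combine to force long edges in one region, and that region could be the decision boundary.

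Section 2 reviews related work on matching and optimal transport. Section 3 defines the classifier and the shifts. Section 4 proves the bound on edge lengths. Section 5 shows that the bound is sharp and derives the classification rates. Section 6 discusses limitations.

## 2 MATCHING AND OPTIMAL TRANSPORT

A b-matching is a discrete transport plan with a capacity constraint [17], so the classifier of [16] is an early form of domain adaptation by optimal transport. Courty et al. [9] showed exact recovery when the test sample is a positive definite affine image of the training sample itself. Flamary et al. [13] gave rates for affine shifts with independent samples. The role of class proportions in label transfer is studied in [25].

For nonlinear maps, the closest results estimate the transport map in mean square. Estimators built from a 1-matching have root mean squared error $O(n^{-1/d})$ for $d\ge5$ [10, 19]. Such averages do not in general give fast classification rates, since the error may concentrate near the decision boundary. Uniform consistency is known for empirical rank maps [14], and pointwise limit theorems are known for kernel-smoothed maps on the torus [20]. Wiesel and Xu [24] bound the width of the support of quadratically regularized plans.

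Shor and Yukich [22] proved that for uniform samples and $d\ge3$, *some* matching has all edges of length $O((\log n/n)^{1/d})$. The matching that minimizes total squared length is harder to control. Its analysis by a linear elliptic equation was proposed in [7] and made rigorous in [2, 1]. Goldman, Huesmann and Otto [15] obtained local estimates for transport to Lebesgue measure. We know of no earlier bound of optimal order on every edge for two samples under an unknown shift, even when $b=1$.

We borrow the linearization from this last line of work. We combine it with a compactness argument in the style of [4] and with a resampling argument that controls the effect of discreteness.

## 3 THE b-MATCHING CLASSIFIER

Let $(X_i,Y_i)$ and $(X'_j,Y'_j)$, for $1\le i,j\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$, where $d\ge2$ and $X\sim\mu$. We observe the training pairs $(X_i,Y_i)$ and the shifted test points $Z_j=T(X'_j)$. Both $\mu$ and $T$ are unknown.

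Give the pair $(i,j)$ weight $A_{ij}=-|X_i-Z_j|^2$. Let $M$ be the maximum weight set of pairs in which every $i$ and every $j$ appears exactly $b$ times. It is almost surely unique, so the algorithm of [16] finds it. Write $M(i)$ for the test indices matched to $i$. The prediction $\hat Y_j$ is a majority label among the training points matched to $j$.

Our main object is the longest edge, measured before the shift:
$$D=\max_{(i,j)\in M}|X_i-X'_j|.$$

### 3.1 MONOTONE SHIFTS

Fix $\gamma\in(0,1)$, $\Lambda\ge1$, and a bounded connected open set $\Omega$ with $C^{1,\gamma}$ boundary, scaled to have diameter 1. It need not be convex. We assume:

**(A1)** $\mu$ has a density $p$ on $\Omega$ with $\Lambda^{-1}\le p\le\Lambda$ and $|p(x)-p(y)|\le\Lambda|x-y|^\gamma$.

**(A2)** $T=\nabla\phi$, where the Hessian $H=\nabla^2\phi$ satisfies $\Lambda^{-1}I\preceq H\preceq\Lambda I$ and $\|H(x)-H(y)\|\le\Lambda|x-y|^\gamma$ on $\mathbb R^d$.

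This covers translations of any size, positive scalings and nonlinear warps. Some restriction on $T$ is unavoidable, because composing $T$ with a $\mu$-preserving map leaves the law of the observations unchanged. By Brenier's theorem [5], exactly one gradient of a convex function produces a given test distribution. When both distributions have positive Hölder densities on smooth uniformly convex domains, that map has the regularity in (A2) on $\overline\Omega$ [6].

Fix any $\tau>0$. "With high probability" means with probability $1-O(n^{-\tau})$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\Omega,\gamma,\Lambda,\tau$, so we may take unions over polynomially many events. Put
$$\ell=\log n,\qquad r=n^{-1/d},\qquad r_1=(\ell/n)^{1/d},\qquad h=((b+\ell)/n)^{1/d}.$$

We use three standard properties of $\Omega$. First, $\mu(B(x,R))\asymp R^d$ for $x\in\overline\Omega$ and $R\le1$. Second, any $x,y\in\overline\Omega$ are joined by a path in $\overline\Omega$ of length $O(|x-y|)$. Third, the part of $B(x,R)$ within distance $L\le R$ of $\partial\Omega$ has volume $O(LR^{d-1})$.

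### 3.2 PRICES AND A CONVEX POTENTIAL

Define the cost
$$c(x,y)=\phi(x)-\phi(y)-T(y)\cdot(x-y)\asymp|x-y|^2.$$
The quantities $-A_{ij}/2$ and $c(X_i,X'_j)$ differ by a term in $i$ alone and a term in $j$ alone. Since all degrees equal $b$, the matching $M$ minimizes the total cost $c$.

For a fixed test sample, let $V(x_1,\dots,x_n)$ be $1/b$ times the minimum cost with training points $x_1,\dots,x_n$. For prices $g\in\mathbb R^n$, set
$$w_g(x)=\frac1b\max_{|J|=b}\sum_{j\in J}\big(g_j-c(x,X'_j)\big).$$
Then
$$V(x_1,\dots,x_n)\ge\sum_j g_j-\sum_i w_g(x_i).\tag{1}$$
The bipartite b-matching polytope is integral, so by duality some $g$ gives equality at $(X_1,\dots,X_n)$. Choose one measurably and write $w=w_g$. Then $J=M(i)$ attains the maximum in $w(X_i)$.

The function $w+\phi$ is a maximum of affine functions, hence convex. Writing $\partial w=\partial(w+\phi)-T$, we have
$$\delta_i:=\frac1b\sum_{j\in M(i)}Z_j-T(X_i)\ \in\ \partial w(X_i).$$
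The average displacements $\delta_i$ are thus samples of a gradient field, but of one that depends on the sample. For a vector field $u$, we measure the resulting error by the linear functional
$$\mathcal E(u)=\frac1n\sum_i u(X_i)\cdot\delta_i-\int u\cdot\nabla w\,d\mu .$$

## 4 PROOF OF LOCALITY

**Theorem 1.** *Assume (A1) and (A2). With high probability, simultaneously for all $1\le b\le n$,*
$$D\lesssim\Big(\frac{b+\log n}{n}\Big)^{1/d}\ \text{ if } d\ge3,\qquad D\lesssim\Big(\frac{b+\log^6 n}{n}\Big)^{1/2}\ \text{ if } d=2.$$

We argue by contradiction. If the longest edge is much longer than $h$, a rigidity theorem forces all nearby edges to have almost the same displacement. We detect this common drift with a bump-shaped vector field, which we split into a gradient and a divergence-free field. The gradient sees almost no drift, because both samples have law $\mu$. The divergence-free field sees only the error $\mathcal E$. A first bound on $\mathcal E$ proves the theorem up to logarithms, and a second bound removes them.

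*Proof.* We may assume $n$ is large. Let $\mu_n$ and $\mu'_n$ be the empirical measures of the $X_i$ and the $X'_j$. A length is *dyadic* if it is a power of 2.

**Lemma 1.1.** *With high probability, for $\nu\in\{\mu_n,\mu'_n\}$, all $x\in\overline\Omega$, all dyadic $t\ge r$, and all $R$ with $\max(t,r_1)\le R\le8$,*
$$\sum_Q|\nu(Q)-\mu(Q)|\lesssim R^d\big[(r/t)^{d/2}+(r_1/R)^{d/2}\big],$$
*where $Q$ ranges over the grid cubes of side $t$ that meet $B(x,R)$.*

*Proof.* By enlarging balls, it suffices to treat dyadic $R$ and $x$ in a $1/n$-net. The sum is at most twice the largest value of $|\nu(U)-\mu(U)|$ over unions $U$ of these cubes. There are $2^{O((R/t)^d)}$ unions, each of measure $O(R^d)$. Bernstein's inequality and a union bound give $O(\sqrt{R^d\kappa/n}+\kappa/n)$, where $\kappa=(R/t)^d+\ell$. Finally, $\kappa/n=R^d[(r/t)^d+(r_1/R)^d]\le2R^d$. □

We assume this event from now on. Taking $t\asymp R$ gives a constant $C_0$ such that
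$$\nu(B(x,R))\lesssim R^d\ \text{ for }R\ge r_1,\qquad \nu(B(x,R))\gtrsim R^d\ \text{ and }\ \nu(B(x,R))\ge b/n\ \text{ for }C_0h\le R\le1.\tag{2}$$
Let $\omega_t(x)$ be the diameter of $\bigcup_{|y-x|\le t}\partial w(y)$.

**Lemma 1.2.** *Suppose $m\ge\max(D,C_0h)$ and $m$ is below a small constant. Then every element of $\partial w(x)$ has norm $O(m)$ for $x$ within $10m$ of $\Omega$. Moreover, for $t\le m\le R$,*
$$\int_{B(x,R)}\omega_t\,d\mu\lesssim tR^d.\tag{3}$$

*Proof.* Suppose $|X'_j-X'_k|>2m$, and let $i$ be matched to $j$. Then $i$ is not matched to $k$, so
$$g_k-g_j\le c(X_i,X'_k)\lesssim|X'_j-X'_k|^2.$$
If instead $|X'_j-X'_k|\le2m$, then by (2) some third test point lies between $3m$ and $9m$ from both. Hence $|g_j-g_k|\lesssim m^2$ whenever $|X'_j-X'_k|\le3m$. Chaining along a path in $\overline\Omega$ gives, for all $j$ and $k$,
$$|g_j-g_k|\lesssim m(m+|X'_j-X'_k|).$$

Let $x$ be within $10m$ of $\Omega$, and let $j$ belong to a maximizing set for $w(x)$. At least $b$ test points lie within $11m$ of $x$. One of them, say $X'_k$, therefore satisfies $g_j-c(x,X'_j)\ge g_k-c(x,X'_k)$. Thus $|x-X'_j|^2\lesssim m(m+|x-X'_j|)$, so $|x-X'_j|\lesssim m$. Every element of $\partial w(x)$ is a convex combination of the vectors $T(X'_j)-T(x)$ for such $j$. This proves the first claim.

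For the convex function $f=w+\phi$, the interior gradient bound [11, Section 6.3] and the Poincaré inequality give
$$\operatorname{diam}\partial f(B(y,t))\lesssim\inf_a\,t^{-d}\!\int_{B(y,2t)}|\nabla f-a|\lesssim t^{1-d}\Delta f(B(y,2t)).$$
Here $\Delta f$ is a positive measure that dominates the Hessian of $f$. Integrating over $y\in B(x',m)$, with $x'\in\Omega$, gives $O(t\,\Delta f(B(x',3m)))$. By the first claim, $|\nabla f-T(x')|\lesssim m$ on $B(x',4m)$. Integration by parts against a cutoff then gives $\Delta f(B(x',3m))\lesssim m^d$. Since $T$ is Lipschitz, (3) follows by covering $\Omega\cap B(x,R)$ with $O((R/m)^d)$ such balls. □

Our first bound on $\mathcal E$ uses only convexity and counting.

**Lemma 1.3.** *Let $m$ be as in Lemma 1.2, let $x\in\Omega$, and let $m\le R\le8$. Suppose $u:\Omega\to\mathbb R^d$ vanishes outside $B(x,R)$, with $|u|\le1$ and $|u(y)-u(y')|\le(|y-y'|/R)^\gamma$. For dyadic $t\in[r,m/\sqrt d]$,*
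$$|\mathcal E(u)|\lesssim R^d\big[t+m(r/t)^{d/2}+m(m/R)^\gamma\big].$$

*Proof.* In each grid cube $Q$ of side $t$ that meets $B(x,R)$, pair a mass $\min(\mu_n(Q),\mu(Q))$ of $\mu_n$ with an equal mass of $\mu$. If $X_i$ is paired with $y$, then
$$|u(X_i)\cdot\delta_i-u(y)\cdot\nabla w(y)|\lesssim\omega_{\sqrt d\,t}(y)+m(t/R)^\gamma.$$
Integrate this using (3). Each unit of unpaired mass contributes $O(m)$, and Lemma 1.1 bounds that mass. Both $(t/R)^\gamma$ and $(r_1/R)^{d/2}$ are $O((m/R)^\gamma)$. □

Next we build the test fields. Fix a smooth $\chi_0\ge0$ supported in $B(0,1)$ and equal to 1 on $B(0,1/2)$. For $q\in\Omega$ and $r_1\le\rho\le1$, put
$$\chi(x)=\rho^{-d}\chi_0((x-q)/\rho),\qquad\langle x\rangle=\rho+|x-q|.$$

**Lemma 1.4.** *For each unit vector $e$ there is a decomposition $\chi e=\nabla G+Hv$ on $\overline\Omega$, independent of the samples, with these properties.*

(a) *$\int v\cdot\nabla\zeta\,d\mu=0$ for every Lipschitz function $\zeta$.*

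(b) *Both $F=\nabla G$ and $F=v$ satisfy $|F(x)|\lesssim\langle x\rangle^{-d}$, and $|F(x)-F(y)|\lesssim\langle x\rangle^{-d-\gamma}|x-y|^\gamma$ when $|x-y|\le\langle x\rangle/2$.*

(c) *With high probability, $|\int G\,d(\mu'_n-\mu_n)|\lesssim\sigma$, where $\sigma=r_1$ if $d\ge3$ and $\sigma=\ell r_1$ if $d=2$.*

*Proof.* The matrix $P=pH^{-1}$ is symmetric, uniformly elliptic and Hölder continuous. For a vector field $f\in L^2(\Omega)$, let $U_f$ be the mean-zero solution of the Neumann problem
$$\int_\Omega P\nabla U_f\cdot\nabla\zeta=\int_\Omega f\cdot\nabla\zeta\qquad\text{for all }\zeta\in W^{1,2}(\Omega).$$
It satisfies $\|\nabla U_f\|_2\lesssim\|f\|_2$. Write $B_s=\Omega\cap B(x,s)$ and let $[\cdot]_\gamma$ denote the Hölder seminorm. The Schauder estimate for this problem, valid up to the boundary [18, Chapter 5], states that for $s\le1$,
$$\sup_{B_s}|\nabla U_f|+s^\gamma[\nabla U_f]_{\gamma,B_s}\lesssim s^{-d/2}\|\nabla U_f\|_{L^2(B_{2s})}+\sup_{B_{2s}}|f|+s^\gamma[f]_{\gamma,B_{2s}}.\tag{4}$$

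Set $G=U_{\chi Pe}$ and $v=H^{-1}(\chi e-\nabla G)$. This gives (a). We have $\|\nabla G\|_2\lesssim\rho^{-d/2}$, so (4) with $s=\rho$ bounds $\nabla G$ and its Hölder seminorm where $|x-q|\le8\rho$.

Now let $R=|x-q|>8\rho$, and let $f$ be supported in $B(x,R/4)$. Since $f$ vanishes on $B(q,R/2)$, applying (4) at $q$ gives
$$\Big|\int f\cdot\nabla G\Big|=\Big|\int\chi Pe\cdot\nabla U_f\Big|\lesssim R^{-d/2}\|f\|_2.$$
Hence $\|\nabla G\|_{L^2(B_{R/4})}\lesssim R^{-d/2}$, and we apply (4) to $G$ at $x$ with $s=R/8$. This proves (b) for $\nabla G$, because for $|x-y|\asymp\langle x\rangle$ the Hölder bound follows from the size bound. The bounds for $v$ follow from its definition.

The Sobolev–Poincaré inequality gives $\|G\|_2\lesssim\|\nabla G\|_{2d/(d+2)}$. This is $O(\rho^{1-d/2})$ for $d\ge3$ and $O(\ell)$ for $d=2$. Also,
$$|G(x)|\lesssim\int_\Omega|\nabla G(y)|\,|x-y|^{1-d}dy\lesssim\rho^{1-d}.$$
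Bernstein's inequality bounds the quantity in (c) by $O(\|G\|_2\,r_1^{d/2}+\|G\|_\infty\, r_1^d)=O(\sigma)$. □

We assume from now on that (c) holds for all $q$ in a $1/n$-net of $\Omega$, all dyadic $\rho$, and all signed coordinate vectors $e$. An *instance* is a choice of $n,b,p,\phi$ and of two samples satisfying the high probability bounds assumed so far. If $D\lesssim h$ fails to hold uniformly over instances, then the following holds.

**Contradiction 1.** *There is a sequence of instances along which $D/h\to\infty$.*

Since $D\le1$, such a sequence has $n\to\infty$. Let $x_*$ be the training endpoint of a longest edge.

**Lemma 1.5.** *Under Contradiction 1, there are a subsequence and a unit vector $a$ such that $D\to0$ and, for every fixed $K$,*
$$X'_j-X_i=D\,(a+o(1))$$
*uniformly over the edges $(i,j)\in M$ with $|X_i-x_*|\le KD$.*

*Proof.* Apply $x\mapsto(x-x_*)/D$ to all the $X_i$ and $X'_j$, and divide $c$ by $D^2$. Regard each edge as a point $(x,y)\in\mathbb R^{2d}$ of mass $1/(nbD^d)$. Every edge has $|x-y|\le1$.

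Pass to a subsequence along which $D$, $x_*$, and the rescaled domains, densities and costs converge, and the edge measures converge locally to a measure $\pi$. By Lemma 1.1, the two marginals of $\pi$ are equal and have a positive density on the limit domain $U$.

Let $(x_0,y_0)$ be any subsequential limit of edges. We claim that $\operatorname{supp}\pi\cup\{(x_0,y_0)\}$ is *cyclically monotone*: permuting partners among finitely many of its pairs never lowers the limit cost.

Take finitely many points of $\operatorname{supp}\pi$. Any fixed neighborhood of one of them contains $\gtrsim nbD^d$ edges, with a constant depending on the neighborhood. This is much more than $b^2$, since $nD^d/b\to\infty$. Start with an edge near $(x_0,y_0)$ and greedily choose one edge in each neighborhood. We require that the chosen edges be disjoint and that no edge of $M$ join two of them. Each choice excludes only $O(b^2)$ edges, so this is possible. Any permutation of the chosen partners then gives another b-matching, which cannot be cheaper. Shrinking the neighborhoods proves the claim.

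Suppose first that $D$ has a positive limit. A compactly supported plan with cyclically monotone support is optimal for its marginals [23, Theorem 5.10]. The marginals are equal, so $\operatorname{supp}\pi$ is the diagonal of $\overline U$. Let $(x_0,y_0)$ be a limit of longest edges. Choose a chain $x_0=q_0,q_1,\dots,q_k=y_0$ in $\overline U$ with steps $O(1/k)$. Replace $(x_0,y_0)$ and the pairs $(q_i,q_i)$, $0<i<k$, by the pairs $(q_i,q_{i+1})$. This lowers the cost to $O(1/k)$, contradicting the claim. Hence $D\to0$.

It follows that $U$ is $\mathbb R^d$ or a half-space, the marginals have constant density, and the limit cost is a positive definite quadratic form in $x-y$. After an affine change of coordinates, the cost is $|x-y|^2/2$ and $U$ is $\mathbb R^d$ or $\{x_d>0\}$.

By Rockafellar's theorem, the cyclically monotone set $\operatorname{supp}\pi$ lies in the subdifferential of a convex function $f$. The map $\nabla f$ preserves Lebesgue measure on $U$, and $\nabla f(x)-x$ is bounded. In the half-space case $\partial_df\ge0$, so the even reflection of $f$ is convex on $\mathbb R^d$ and has the same two properties.

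The slopes that are subgradients at two different points form a null set. Therefore $|\partial f(E)|=|E|$ for every Borel set $E$, which means that $\det\nabla^2f=1$ in the sense of Alexandrov. The Jörgens–Calabi–Pogorelov theorem states that every convex Alexandrov solution of this equation on $\mathbb R^d$ is a quadratic polynomial [12, Section 4.3]. Since $\nabla f(x)-x$ is bounded, $\nabla f(x)=x+a$, and $U+a=U$.

For any limit edge $(x_0,y_0)$, the claim now gives $(x-x_0)\cdot(x+a-y_0)\ge0$ for all $x\in\overline U$. Taking $x=(x_0+y_0-a)/2$ forces $y_0=x_0+a$. Compactness makes this convergence uniform on bounded sets. In the original coordinates, the longest edge shows that $|a|=1$. □

We now measure the drift. Fix a large constant $K$, on which no implied constant below depends. Choose a dyadic $\rho\in[KD,2KD)$, a net point $q$ within $1/n$ of $x_*$, and a signed coordinate vector $e$ with $e\cdot a\ge1/\sqrt d$. Far along the subsequence, Lemma 1.5 and (2) give
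$$S:=\frac1{nb}\sum_{(i,j)\in M}\chi(X_i)\,e\cdot(X'_j-X_i)\gtrsim D.$$

For an edge with endpoints $x=X_i$ and $y=X'_j$, integrate $\nabla G$ along a path of length $O(D)$ from $x$ to $y$. Lemma 1.4(b) and (A2) give
$$\chi(x)\,e\cdot(y-x)=G(y)-G(x)+v(x)\cdot(T(y)-T(x))+O\big(D^{1+\gamma}\langle x\rangle^{-d-\gamma}\big).$$
Average this over the edges. Since all degrees are $b$, the terms in $G$ give $\int G\,d(\mu'_n-\mu_n)$. The term in $v$ gives $\mathcal E(v)$, by Lemma 1.4(a). By (2), the remainder gives $O(D^{1+\gamma}\rho^{-\gamma})$. Thus
$$D\lesssim\sigma+|\mathcal E(v)|+K^{-\gamma}D.\tag{5}$$

Use a dyadic partition of unity to write $v=\sum_{k\ge0}v_k$, with $v_k$ supported where $2^{k-1}\rho\le\langle x\rangle\le2^{k+1}\rho$. There are $O(\ell)$ nonzero pieces. Lemma 1.3 applies, with $m=D$, to a constant multiple of each $(2^k\rho)^dv_k$. Summing over the first $J$ pieces,
$$\sum_{k<J}|\mathcal E(v_k)|\lesssim J\big[t+D(r/t)^{d/2}\big]+K^{-\gamma}D.\tag{6}$$

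Suppose our sequence also satisfies $D/(r\ell^3)\to\infty$. Take $J\asymp\ell$ to include all the pieces, and $t\asymp r\ell^{3/d}$. Then $\sigma$, $Jt$ and $JD(r/t)^{d/2}$ are all $o(D)$. Equations (5) and (6) give $D\lesssim K^{-\gamma}D+o(D)$, which is impossible for large $K$. So no such sequence exists, and with high probability
$$D\lesssim h+r\ell^3\qquad\text{for all }b.\tag{7}$$

This proves the theorem when $d=2$ or $b>\ell^{3d}$. For the remaining case we need to show that the local errors in $\mathcal E$ nearly cancel. We do this by perturbing the training sample in two ways that have the same law. Moving every point slightly reveals the $\delta_i$, while redrawing a few points reveals $\nabla w$.

**Lemma 1.6.** *Let $d\ge3$, $b\le\ell^{3d}$ and $L=r\ell^{12}$. Let $u$ be a fixed smooth vector field, compactly supported in a ball $B\subset\Omega$ of radius $L$, with $|\nabla^ku|\lesssim L^{-k}$ for $k=0,1,2$. With high probability, $|\mathcal E(u)|\lesssim L^d\,r/\ell$.*

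*Proof.* By (7), Lemma 1.2 holds with high probability for a deterministic $m\asymp r\ell^3$. In particular, $w$ is $C_1m$-Lipschitz on $B$ for a constant $C_1$. Put $s=r/\ell$.

Condition on the test sample, on the set $I=\{i:X_i\in B\}$, and on the training points outside $B$. The points $X_i$, $i\in I$, are then independent with law $\lambda=\mu(\cdot\mid B)$. By (2) their number is $O(N)$, where $N=nL^d=\ell^{12d}$.

The map $x\mapsto x+su(x)$ is a diffeomorphism of $B$. Let $\lambda_s$ be the image of $\lambda$ under it. By (A1) and the change of variables formula,
$$\frac{d\lambda_s}{d\lambda}=1-s\operatorname{div}u+O(s^2/L^2+s^\gamma)=1-s\operatorname{div}u+O(s^2/L^2).\tag{8}$$
The second equality holds because $s^\gamma$ is polynomially small in $n$, while $s/L=\ell^{-13}$.

Form two new training samples by changing only the points in $B$. The first is $X^s_i=X_i+su(X_i)$. For the second, $\tilde X$, independently keep each $X_i$ with probability $\min(1,\frac{d\lambda_s}{d\lambda}(X_i))$, and otherwise redraw it from the normalized measure $(\lambda_s-\lambda)_+$. In both samples, the points indexed by $I$ are independent with law $\lambda_s$.

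Let $\tilde V$ be the supremum of the right side of (1) over those $g$ for which $w_g$ is $C_1m$-Lipschitz on $B$. This family depends only on the test sample, and with high probability it contains the optimal prices. When it is nonempty, $\tilde V\le V$, and moving one point within $B$ changes $\tilde V$ by $O(mL)$. The bounded differences inequality therefore gives, with high probability,
$$\tilde V(\tilde X)\le\tilde V(X^s)+O(mL\sqrt{N\ell}).$$

We bound the right side by keeping the old matching, and the left side by keeping the old prices:
$$\tilde V(X^s)\le V(X^s)\le V(X)-s\sum_iu(X_i)\cdot\delta_i+O(Ns^2),$$
$$\tilde V(\tilde X)\ge V(X)-\sum_i\big(w(\tilde X_i)-w(X_i)\big).$$
Together these give
$$s\sum_iu(X_i)\cdot\delta_i\le\sum_i\big(w(\tilde X_i)-w(X_i)\big)+O\big(Ns^2+mL\sqrt{N\ell}\big).\tag{9}$$

Now condition on both original samples, so that $w$ is fixed. The terms $w(\tilde X_i)-w(X_i)$ are independent and of size $O(mL)$. Their means are $\Psi(X_i)$, where $\Psi$ vanishes outside $B$ and
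$$\Psi=\Big(1-\frac{d\lambda_s}{d\lambda}\Big)_+(\bar w-w)\quad\text{on }B.$$
Here $\bar w$ is the mean of $w$ under the redrawing law. By Hoeffding's inequality, the sum on the right of (9) is $\sum_i\Psi(X_i)+O(mL\sqrt{N\ell})$ with high probability.

By (8), $\Psi$ is within $O(ms^2/L)$ of the function $s(\operatorname{div}u)_+(\bar w-w)$. That function is supported in $B$, has size $O(sm)$, and has Lipschitz constant $O(sm/L)$. Lemma 1.1, with $R=L$ and $t\asymp r\ell^6$, controls all such functions at once. Hence
$$\sum_i\Psi(X_i)=n\int\Psi\,d\mu+O(Nsm\ell^{-6}).$$
From the definition of $\Psi$, and then from (3),
$$\int\Psi\,d\mu=\int\big(w(x+su(x))-w(x)\big)\,d\mu=s\int u\cdot\nabla w\,d\mu+O(s^2L^d).$$

Substituting into (9) and dividing by $ns$,
$$\mathcal E(u)\lesssim L^d\Big[s+m\ell^{-6}+\frac{mL}{s}\sqrt{\ell/N}\Big].$$
The last term in brackets is $O(r\ell^{33/2-6d})$, which is $O(r/\ell)$ because $d\ge3$. The same argument applies to $-u$. □

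Take a smooth partition of unity $(\zeta_z)$ on $\mathbb R^d$, made of translates of one bump at scale $L$. Here $z$ runs over a lattice of spacing $L/d$, and $\zeta_z$ is compactly supported in $B(z,L)$. Call $z$ *interior* if $B(z,L)\subset\Omega$. We add to the definition of an instance that Lemma 1.6 holds for all $b\le\ell^{3d}$ and all fields $\zeta_ze$, with $z$ interior and $e$ a coordinate vector.

Suppose Contradiction 1 holds with $d\ge3$. By (7), eventually $b\le\ell^{3d}$ and $D\lesssim r\ell^3$. Choose $J$ with $2^J\rho\asymp L\ell$, so that $J\lesssim\log\ell$. Use (6) with $t\asymp\sqrt{rr_1}$. Then $Jt=o(r_1)$ and $J(r/t)^{d/2}\lesssim\ell^{-1/4}\log\ell\to0$. The first $J$ pieces therefore contribute $O(K^{-\gamma}D)+o(D)$.

Let $\bar v=\sum_{k\ge J}v_k$, and approximate it by $\hat v=\sum_{z\text{ interior}}\bar v(z)\zeta_z$. Lemma 1.6 gives
$$|\mathcal E(\hat v)|\lesssim\frac r\ell\sum_{z:\ \langle z\rangle\gtrsim L\ell}L^d\langle z\rangle^{-d}\lesssim r=o(D),$$
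where the sum is over interior $z$.

The difference $\bar v-\hat v$ vanishes unless $\langle x\rangle\gtrsim L\ell$. It is $O(\langle x\rangle^{-d})$ within $2L$ of $\partial\Omega$, and $O(L^\gamma\langle x\rangle^{-d-\gamma})$ elsewhere. Both $\mu$ and $\mu_n$ give mass $O(L^d)$ to balls of radius $L$. Summing over dyadic $R\gtrsim L\ell$ and using Lemma 1.2 with $m=D$,
$$|\mathcal E(\bar v-\hat v)|\lesssim D\int|\bar v-\hat v|\,d(\mu+\mu_n)\lesssim D\sum_R\big[L/R+(L/R)^\gamma\big]\lesssim D\ell^{-\gamma}.$$

Since $\sigma=r_1=o(D)$, Equation (5) again gives $D\lesssim K^{-\gamma}D+o(D)$. Contradiction 1 is therefore impossible, and Theorem 1 follows. □

## 5 APPLICATIONS

We compare b-matching with an oracle that knows $T$, first for finding neighbors and then for predicting labels.

### 5.1 RECOVERING NEIGHBORS AND THE SHIFT

**Corollary 1.** *Assume (A1) and (A2), and let $d\ge3$.*

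(a) *With high probability, for all $b$ and $j$, every training point matched to $Z_j$ is among the $O(b+\log n)$ nearest training neighbors of the unobserved point $X'_j$.*

(b) *For $b=1$, let $\hat T(x)$ be the test point matched to the training point nearest $x$. With high probability, $\sup_{x\in\Omega}|\hat T(x)-T(x)|\lesssim(\log n/n)^{1/d}$.*

(c) *With probability tending to 1, for all $b$, every b-matching has an edge with $|X_i-X'_j|\gtrsim h$. Hence $D\asymp((b+\log n)/n)^{1/d}$.*

*Proof.* Parts (a) and (b) follow from Theorem 1, Equation (2), and the Lipschitz bound on $T$.

For (c), let $U\subset\Omega$ be the set of points farther than $c_1r_1$ from every $X_i$. For a small constant $c_1$ we have $\mathbb E\mu(U)\ge n^{-1/4}$. Changing one training point changes $\mu(U)$ by $O(\ell/n)$, so its variance is $O(\ell^2/n)$. Thus, with probability tending to 1, $\mu(U)\ge n^{-1/4}/2$ and some $X'_j$ lies in $U$.

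On that event, the longest edge $D'$ of any b-matching is at least $c_1r_1$. A ball of radius $D'$ contains $b$ training points, so (2) also gives $D'\gtrsim(b/n)^{1/d}$. □

With $b=1$ and $T$ the identity, the matching of least total squared length also minimizes the longest edge, up to a constant factor.

### 5.2 MINIMAX CLASSIFICATION

Let $\eta(x)=\mathbb P(Y=1\mid X=x)$. We use the smoothness and margin conditions of Audibert and Tsybakov [3]. For $\beta\in(0,1]$, $\alpha\ge0$ and $\Gamma>0$,
$$|\eta(x)-\eta(y)|\le\Gamma|x-y|^\beta,\qquad\mu\big(0<|\eta-\tfrac12|\le t\big)\le\Gamma t^\alpha\quad\text{for all }t>0.\tag{10}$$
Constants may now depend on $\alpha,\beta,\Gamma$. The excess risk is
$$\mathcal R=\frac1n\sum_j\mathbb P(\hat Y_j\ne Y'_j)-\mathbb E\min(\eta(X),1-\eta(X)).$$

**Theorem 2.** *Let $d\ge2$, and assume (A1), (A2) and (10). With $b=\lceil n^{2\beta/(2\beta+d)}\rceil$, the b-matching classifier satisfies*
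$$\mathcal R\lesssim n^{-\beta(1+\alpha)/(2\beta+d)}.$$
*If $\alpha\beta\le1$, no classifier has a smaller worst-case rate, even if it knows $\mu$ and $T$.*

This is the rate of KNN with no shift [8]. The condition $\alpha\beta\le1$ excludes only problems in which $\eta-\frac12$ never changes sign on $\Omega$ [3].

*Proof.* Take $\tau=1+\alpha$ and condition on all the $X_i$ and $X'_j$. This determines $M$, while the labels remain independent. On the event of Theorem 1 we have $D\lesssim(b/n)^{1/d}$. The average label of the neighbors of $j$ then has mean within $\epsilon=O((b/n)^{\beta/d})=O(b^{-1/2})$ of $\eta(X'_j)$.

Put $\xi=|\eta(X'_j)-\frac12|$. By Hoeffding's inequality, the vote is suboptimal with probability at most $\exp(-2b(\xi-\epsilon)_+^2)$, and a suboptimal vote costs $2\xi$. Splitting the range of $\xi$ dyadically and using (10),
$$\mathcal R\lesssim n^{-\tau}+\sum_{k\ge0}(2^kb^{-1/2})^{1+\alpha}e^{-c_24^k}\lesssim b^{-(1+\alpha)/2},$$
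where $c_2>0$ is a constant.

The lower bound is the standard hypercube construction [3, 21]. Let $t=n^{-1/(2\beta+d)}$, and choose $\lfloor c_3t^{\alpha\beta-d}\rfloor$ disjoint balls $B(x_k,t)\subset\Omega$. With independent uniform signs $s_k$, set
$$\eta(x)=\tfrac12+c_4\sum_ks_k\,(t-|x-x_k|)_+^\beta.$$
Since $\alpha\beta\le1$, this satisfies (10) if $c_4$ and then $c_3$ are chosen small.

The unlabeled test points carry no information about the signs. Flipping one sign changes the law of the training data by a Kullback–Leibler divergence of $O(nt^{d+2\beta})=O(1)$. Any rule therefore mistakes each sign with probability bounded away from zero. Each ball contributes $\gtrsim t^{d+\beta}$ to the expected excess risk, for a total of $\gtrsim t^{\beta(1+\alpha)}$. □

## 6 CONCLUSION

Under an unknown smooth monotone shift, maximum weight b-matching finds neighbors as close as those of an oracle that undoes the shift. In dimension three and above, its longest edge is optimal up to a constant for every $b$. The classifier proposed in [16], with squared distances, is therefore minimax optimal and needs no separate step to estimate the shift.

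The experiments in [16] used unsquared distances, which our analysis does not cover. We also assume that the shift is deterministic and leaves the class proportions unchanged. The constants come from a compactness argument and are not explicit.

Two extensions remain open. In the plane, we do not expect the power of $\log n$ in Theorem 1 to be optimal, although it does not affect Theorem 2. For discontinuous densities or shifts, or domains with corners, the Schauder estimate can fail, and we do not know whether every edge stays short.
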